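# Least Squares with a Quadratic Constraint: the Exact Banded Problem in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Gander's problem, under his two solvability assumptions, for integer matrices of fixed bandwidth with $n$ columns, $O(n)$ rows and $L$-bit data. We find all Lagrange multipliers, decide exactly whether the hard case occurs and whether the solution is unique, and compute $t$ binary places of a true global solution. The expected cost is $O((n^2L+nt)^{1+\varepsilon})$ bit operations for any fixed $\varepsilon>0$. The main step isolates the zeros of any integer polynomial of degree $n$ with $\tau$-bit coefficients in expected time $O((n^2+n\tau)^{1+\varepsilon})$.

*Subject Classifications:* AMS: 65F20, 65H04, 68W30.

## 1. Introduction

Given matrices $\mathbf A$, $\mathbf C$ with $n$ columns, vectors $\mathbf b$, $\mathbf d$ and a number $\alpha>0$, we want to solve

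$$\|\mathbf{Ax}-\mathbf b\|=\min\quad\text{subject to}\quad\|\mathbf{Cx}-\mathbf d\|=\alpha. \tag{1.1}$$

Gander [4] showed that the solution takes one of two forms, according as a certain matrix is regular or singular at the largest Lagrange multiplier. The singular form is now called the *hard case* [14]. He also observed that his criterion for telling the two apart may be of little help in an actual computation. This paper is about the cost of that decision and of the true solution.

Methods which approximate the minimal *value* [8, 9, 19] do not settle this. In Sect. 8 we give tridiagonal data with $L$-bit entries for which a feasible point far from the solution is optimal up to a factor $1+2^{-Ln^2/9}$. A single vector stored with that precision occupies $Ln^3/9$ bits. Exact decisions are possible in polynomial time, cf. [18], but they lead to polynomials of degree $O(n)$ with coefficients of about $\tau=nL$ bits. The best bound known to us for isolating the zeros of such a polynomial is $\tilde O(n^2\tau)$ [3, 13, 16], which again gives $n^3L$.

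We remove a factor of almost $n$ from both bounds. For $\tau\ge n$, Theorem 1 isolates all zeros of an integer polynomial in expected time almost linear in $n\tau$, the length of the input. Theorem 3 solves (1.1) for fixed bandwidth, under the assumptions of Sect. 2, in expected time almost linear in $n^2L+nt$. For $t\ge nL$ this is the length of the output. For full matrices in Gander's two special cases, a Monte Carlo algorithm makes the decision in subcubic time.

## 2. Assumptions and Known Results

*Assumption 1.* $\mathbf C\ne\mathbf 0$ and $\alpha>\min_{\mathbf x}\|\mathbf{Cx}-\mathbf d\|$.

*Assumption 2.* $\mathbf A^T\mathbf A+\mathbf C^T\mathbf C$ is nonsingular.

*Assumption 3.* $\mathbf A$ and $\mathbf C$ have $O(n)$ rows. All data, including $\alpha$, are integers of modulus at most $2^L$, where $L\ge2$.

The first two assumptions are those of [4]. Logarithms are binary, $\ell:=L+\log n$, and $\omega$ is the minimum in (1.1). Put

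$$\mathbf H(\lambda)=\mathbf A^T\mathbf A+\lambda\mathbf C^T\mathbf C,\qquad \mathbf r(\lambda)=\mathbf A^T\mathbf b+\lambda\mathbf C^T\mathbf d .$$

A real $\lambda$ is a *multiplier* if the normal equations

$$\mathbf H(\lambda)\mathbf x=\mathbf r(\lambda),\qquad\|\mathbf{Cx}-\mathbf d\|=\alpha \tag{2.1}$$

have a solution $\mathbf x$. We use the rational functions $\mathbf x(\lambda)=\mathbf H^{-1}\mathbf r$ and

$$\chi=\det\mathbf H,\qquad \varphi=\|\mathbf b\|^2+\lambda\|\mathbf d\|^2-\mathbf r^T\mathbf H^{-1}\mathbf r,\qquad f=\|\mathbf{Cx}(\lambda)-\mathbf d\|^2 .$$

Since $\varphi$ is the stationary value of $\|\mathbf{Ax}-\mathbf b\|^2+\lambda\|\mathbf{Cx}-\mathbf d\|^2$, we have $f=\varphi'$. Two facts come from [4, Sects. 3–6].

**(G1)** A real $\lambda$ is a multiplier if and only if either $f(\lambda)=\alpha^2$, or else $\chi(\lambda)=0$, $f$ has no pole at $\lambda$ and $f(\lambda)<\alpha^2$. The vector $\mathbf x$ in (2.1) is unique exactly in the first case. Moreover $f(\infty)<\alpha^2$.

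**(G2)** The solutions of (1.1) are the solutions of (2.1) for the largest multiplier $\lambda^*$. The matrix $\mathbf H(\lambda)$ is positive definite for $\lambda>\lambda^*$. The hard case is the case $\chi(\lambda^*)=0$.

We count bit operations on a random access machine. The symbol $\tilde O$ hides logarithmic factors. The symbol $O^*(X)$ means $O(X^{1+\varepsilon})$ for every fixed $\varepsilon>0$, where the algorithm may depend on $\varepsilon$. A *Las Vegas* algorithm is always correct, and its cost is an expected value.

A polynomial has *size* $(n,\tau)$ if its degree is at most $n$ and its coefficients are integers of modulus below $2^\tau$. **We always take $\tau\ge n\ge2$.** The size of a fraction is that of its numerator and denominator. We write $\|p\|_1$ for the sum of the moduli of the coefficients. We need three tools.

**(T1)** [5] The integer factors of a polynomial of size $(n,\tau)$ have size $(n,O(\tau))$. Products, exact quotients and shifts of the variable by an integer $O(n)$ cost $\tilde O(n\tau)$. So do greatest common divisors, by a Las Vegas algorithm. Univariate evaluation and interpolation at $n$ points with invertible differences cost $\tilde O(n)$ ring operations.

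**(T2)** (Kedlaya and Umans [11, Sect. 4]) Fix $\kappa$. A polynomial over $\mathbb Z/Q\mathbb Z$ in $\kappa$ variables, of degree below $D$ in each, can be evaluated at any $J$ points in time $O^*((D^\kappa+J)\log Q)$.

**(T3)** (Pan [16], see also [13]) Let $g$ have degree $M$, complex dyadic coefficients, and zeros of modulus at most $2^c$, $c\ge0$. After reading $g$, one can find in time $\tilde O(M(N+Mc+M))$ dyadic numbers $y_i$ such that $\hat g=g_M\prod(y-y_i)$ satisfies $\|g-\hat g\|_1\le2^{-N}\|g\|_1$. Pan treats $c=0$, and the general case follows by scaling $y$.

## 3. The Evaluation of a Polynomial to High Precision

Horner's rule needs about $nB$ operations to produce $B$ bits of $p(\xi)$, even when the coefficients are much shorter than $B$. The following lemma replaces this product by the sum $n\tau+B$. Its proof adapts the reduction which Kedlaya and Umans [11] use for modular composition. Rounding takes the place of reduction modulo a polynomial, and blocks of digits take the place of coefficients. In the numerical multipoint algorithms [7, 15] the number of coefficients is still multiplied by the precision.

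A *task* consists of integers $M\ge1$, $B\ge\tau$ and dyadic numbers $\xi\in\mathbb C$, $\rho\ge0$ of $O(B)$ bits with $|\xi|+\rho\le2$. It asks for the first $M$ coefficients of $p(\xi+\rho y)$, each with error at most $2^{-B}$.

**Lemma 1.** *If $p$ has size $(n,\tau)$, any list of tasks can be completed in time $O^*(X)$, where $X=n\tau+\sum MB$.*

*Proof.* Replacing $p(z)$ by $p(2z)$ at most doubles $\tau$, so we may assume $|\xi|+\rho\le1$. Fix $\kappa$ and put $q=\lceil(n+1)^{1/\kappa}\rceil$, $D=\kappa q$. Write the exponents of $p$ in base $q$ and homogenize. This gives a form $\Phi$ of degree $D$ in $\kappa+1$ variables, with the same coefficients as $p$, such that

$$p(z)=\Phi(z,z^q,\dots,z^{q^{\kappa-1}},1). \tag{3.1}$$

For one task let $Y_i=(\xi+\rho y)^{q^i}\bmod y^M$ for $i<\kappa$, and let $Y_\kappa=1$. Then $\|Y_i\|_1\le1$. Repeated squaring with rounding to $B'$ places gives, in time $\tilde O(MB')$, polynomials $Z_i$ of degree below $M$ with Gaussian integer coefficients and

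$$\|2^{-B'}Z_i-Y_i\|_1=O(nM2^{-B'}).$$

The norm is submultiplicative. Hence, for a suitable $B'=B+O(\tau+\log M)$, the first $M$ coefficients of $2^{-DB'}\Phi(Z_0,\dots,Z_\kappa)$ answer the task. It remains to compute $\Phi(Z_0,\dots,Z_\kappa)$ exactly.

Cut the real and imaginary parts of all coefficients into blocks of $\tau$ bits. Thus

$$Z_i=G_i(y,\sqrt{-1},2^\tau),\qquad G_i\in\mathbb Z[y,u,v].$$

The coefficients of $G_i$ have modulus below $2^\tau$, and its degrees are at most $M$, $1$ and $E=O(B'/\tau)$. The polynomial $\Psi=\Phi(G_0,\dots,G_\kappa)$ has degrees at most $DM$, $D$ and $DE$. It is therefore determined by its values on an integer grid of $O(D^3ME)$ points. Its coefficients have $O(D(\tau+\log X))$ bits.

Take the least prime exceeding all grid coordinates of all tasks. Let $Q$ be a power of it, with $O(D(\tau+\log X))$ bits, which exceeds twice the modulus of every coefficient of every $\Psi$. Working modulo $Q$, we proceed as follows.

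1. Evaluate the $G_i$ on their grids, one variable at a time, by (T1).
2. Evaluate $\Phi$ at the resulting points of *all* tasks by one call of (T2).
3. Interpolate each $\Psi$, lift it to $\mathbb Z$, and substitute $u=\sqrt{-1}$, $v=2^\tau$.

There are $\tilde O(D^3X/\tau)$ points, and $(D+1)^{\kappa+1}=O(Dn)$. The total cost is $O^*(D^4X)$. Since $D=O(n^{1/\kappa})$ and $\kappa$ is arbitrary, the lemma follows. □

## 4. The Zeros of an Integer Polynomial

Suppose first that $p$ has size $(n,\tau)$ and simple zeros $z_j$, all in $|z|\le1/4$. The difficulty of the zero $z_j$ is measured by

$$e_j=\sum_{i\ne j}\log\frac1{|z_i-z_j|}.$$

All terms are positive, and $|p'(z_j)|\ge2^{-e_j}$. The discriminant is a nonzero integer, so that, as in Mahler [12],

$$\sum_je_j\le2n\tau. \tag{4.1}$$

We shall spend about $\tau+e_j$ operations on $z_j$. As in Moroz [15], we factor short Taylor polynomials instead of $p$. Here they are supplied by Lemma 1.

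A *$K$-list* for a set $S$ of zeros is a list of dyadic numbers with $K+O(1)$ places which can be matched one to one with $S$, with errors at most $2^{-K}$. The matching need not be known.

**Lemma 2.** *Let $k,K$ be powers of two with $64\log n\le k\le K/2$. Let $S\subseteq S'$ be nonempty sets of zeros such that*

(a) *$S$ has diameter at most $3n2^{-k}$ and distance at least $2^{-k-1}$ from all other zeros,*

(b) *$S$ has distance at least $2^{-k/2-1}$ from all zeros outside $S'$.*

*Given $m=|S'|$ and a $K$-list for $S$, a $2K$-list for $S$ can be computed with $O(\log B)$ tasks of order $M$ and precision at most $B$, and $\tilde O(MB)$ further operations. Here*

$$M=32mK/k,\qquad B=O\big(\tau+mK+\min_{z_j\in S}e_j\big). \tag{4.2}$$

*Proof.* Let $\xi$ be a member of the list, and put

$$\rho=2^{-7k/8},\qquad R=2^{-3k/4},\qquad\delta=2^{-3K},\qquad h=4mK.$$

Since $n\le2^{k/64}$, both $S$ and its list lie in $|z-\xi|\le\rho/2$.

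Write $p=p_1p_2$, where $p_1$ is monic with the zeros $S'$, and let $\beta=|p_2(\xi)|$. By (b), the zeros of $p_2$ have distance at least $2^{-k/2-2}\ge10nR$ from $\xi$. On $|z-\xi|\le R$ we therefore have $\beta/2\le|p_2|\le2\beta$, and also $|p_1|\le1$. It follows that

$$|p(z)|\ge\beta\,2^{-3mK-1}\quad\text{if }|z-\xi|\le\rho\text{ and }|z-z_i|\ge\delta\text{ for all }i. \tag{4.3}$$

For $z_j\in S$ we have $p'(z_j)=p_1'(z_j)p_2(z_j)$ and $|p_1'(z_j)|\le1$. Thus

$$\beta\ge2^{-e_j-1}. \tag{4.4}$$

Let $p(\xi+\rho y)=\sum a_iy^i$. Cauchy's estimate gives $|a_i|\le2\beta2^{-ki/8}$, and hence

$$\sum_{i\ge M}|a_i|\le4\beta2^{-h}. \tag{4.5}$$

Because $k\ge64$, we have $M\le mK/2$ and so

$$4M+12<2^{mK-1}. \tag{4.6}$$

Points as in (4.3) exist, since $n\delta^2<\rho^2$. Evaluating at one of them and using (4.5) and (4.6), we find $\max_{i<M}|a_i|\ge\beta2^{-h}$.

Compute approximations $\tilde a_0,\dots,\tilde a_{M-1}$ with error at most $2^{-B}$. Start with $B=\tau+h$, and double $B$ until some $|\tilde a_i|\ge2^{h-B}$. This happens at the latest when $B\ge2h+1+\log(1/\beta)$, so (4.4) gives (4.2). When it happens, $|a_i|\le2\beta$ implies

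$$2^{-B}\le4\beta2^{-h}. \tag{4.7}$$

Now form

$$g(y)=\sum_{i<M}\tilde a_iy^i+2^{-B}y^{2M}.$$

The $\tilde a_i$ are bounded by $2^{O(\tau)}$, so the last term confines the zeros of $g$ to $|y|\le2^{O(B/M)}$. By (T3) we obtain in time $\tilde O(MB)$ a factored polynomial $\hat g$ with $\|g-\hat g\|_1\le2^{-B}$. For $|y|\le1$, (4.5)–(4.7) give

$$|p(\xi+\rho y)-\hat g(y)|\le(4M+12)\beta2^{-h}<\beta\,2^{-3mK-1}. \tag{4.8}$$

Regard $\hat g$ as a function of $z=\xi+\rho y$. Let $\Omega$ be the union of the open discs of radius $\delta$ about the points of $S$. By (a), (4.3), (4.8) and Rouché's theorem, $p$ and $\hat g$ have equally many zeros in each component of $\Omega$. A component has diameter at most $2n\delta\le2^{-2K-1}$. After rounding, the zeros of $\hat g$ in $\Omega$ thus form a $2K$-list for $S$.

It remains to recognize them. They lie within $2^{1-K}$ of the old list. By (4.3) and (4.8), any other zero of $\hat g$ lies outside $|z-\xi|\le\rho$, or within $\delta$ of a zero of $p$ not in $S$. Its distance from the old list is then at least $2^{-k-2}$. Sorting the points into a grid separates the two kinds. □

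The cost of this step depends on $|S'|$, but we can charge it only to the zeros in $S$. We therefore look for a scale at which $S'$ is not much larger than $S$. This is the ball growing argument familiar from graph algorithms [2].

**Theorem 1.** *Let $p\ne0$ be any polynomial of size $(n,\tau)$, $\tau\ge n$.*

(i) *A Las Vegas algorithm finds in time $O^*(n\tau)$ disjoint discs, one about each distinct complex zero of $p$, and determines which zeros are real.*

(ii) *Given integers $N_j\ge0$, it computes the $j$-th zero with error at most $2^{-N_j}$, for all $j$ together, in time $O^*(n\tau+\sum N_j)$.*

*Proof. Normalization.* Replace $p$ by its squarefree part, of degree $n'\ge1$, say. Choose a random integer $a\in[0,2n]$ and form $u(y)=y^{n'}p(a+1/y)$. Repeat until

$$u_{n'}\ne0,\qquad|u_{n'-i}|\le(2n)^i|u_{n'}|\quad\text{for all }i.$$

The test succeeds whenever $a$ has distance at least $1/2$ from all zeros, hence with probability at least $1/2$. It implies that the zeros of $u$ lie in $|y|\le4n$. Scaling $y$ by a power of two brings them into $|z|\le1/4$. The new size is $(n,\tilde O(\tau))$. The substitution preserves reality, and undoing it loses $\tilde O(\tau)$ places per zero. We may thus work in the situation of (4.1).

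*Start.* Put $\gamma=\lceil\sqrt{\log n}\,\rceil$ and $\Gamma=2^\gamma$. Then $\Gamma^\gamma\ge n$ and $\Gamma=n^{o(1)}$. Let $K_0$ be the least power of two not below $128\Gamma\log n$. At distance at least $\delta=2^{-K_0}/(4n)$ from all zeros we have $|p|\ge\delta^n$. So (T3), applied to $p$ with $N=O(\tau+nK_0)$, and Rouché's theorem give a $K_0$-list for all zeros in time $O^*(n\tau)$. We call all zeros *active*.

*Stage $K$*, for $K=K_0,2K_0,\dots$. We have a $K$-list for the active zeros. Consider the levels

$$k_i=K/2^{i+1},\qquad i=0,\dots,\gamma.$$

All are at least $64\log n$. At level $k$, join two list members if they lie in equal or touching cells of the square grid of mesh $2^{-k}$. The connected components are found by sorting. We call the corresponding sets of zeros *$k$-clusters*. A $k$-cluster has diameter at most $3n2^{-k}$, and different $k$-clusters have distance at least $2^{-k-1}$. The clusters of successive levels are nested.

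A zero which is alone in its $k_\gamma$-cluster is *retired*. Since $k_\gamma$ grows from stage to stage, induction shows that every retired zero has distance at least $2^{-k_\gamma-1}\ge2^{-K/4-1}$ from all other zeros. For a zero retired at stage $K$ we output the disc of radius $2^{-K}$ about its list member. These discs are disjoint. The zero is real exactly when its disc meets the real axis, since otherwise its conjugate would be too close.

Any other active zero lies in clusters $S_0\subseteq\dots\subseteq S_\gamma$. As $|S_\gamma|\le\Gamma^\gamma$, there is an $i<\gamma$ with

$$|S_{i+1}|\le\Gamma|S_i|.$$

Take the largest such $i$. It is the same for all members of $S_i$, so the sets chosen in this way partition the remaining active zeros. Apply Lemma 2 to each of them, with $S=S_i$, $S'=S_{i+1}$ and $k=k_i$. This yields the list for the next stage. All these applications run side by side, and each round of their tasks is passed to Lemma 1 as a single list.

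*Cost.* Let $s=|S|$ and $z_j\in S$. The $k_\gamma$-cluster of $z_j$ has at least $\max(s,2)$ members and diameter at most $2^{-k_\gamma/2}$. Therefore

$$e_j\ge\frac s2\cdot\frac{k_\gamma}2=\frac{sK}{8\Gamma}. \tag{4.9}$$

We also have $m\le\Gamma s$ and $K/k\le\Gamma$. So (4.2) gives $M=O(\Gamma^2s)$ and $B=O(\tau+\Gamma^2\min_S e_j)$, whence

$$MB=O\Big(\Gamma^4\sum_{z_j\in S}(\tau+e_j)\Big).$$

By (4.1) the sum over all chosen sets is $O(\Gamma^4n\tau)$. This also bounds the length of the new list. A stage thus costs $O^*(n\tau)$. By (4.1) and (4.9), no zero remains active once $K>16\Gamma n\tau$. There are $O(\log n\tau)$ stages, and (i) follows.

For (ii), let $z_j$ be retired at stage $K$. Lemma 2 applies with $S=S'=\{z_j\}$ and $k=K/2$, and it continues to apply as $K$ is doubled. Here $M=64$ and $B=O(\tau+K+e_j)$. We run these refinements side by side, each until $K\ge N_j$, and use (4.1) again. □

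For comparison, the earlier bound for refinement to $N$ places is $\tilde O(n^2\tau+nN)$, even for a single zero [13, 17].

We also need values of other functions at the zeros. For a real zero $\lambda$ we work with $z=\lambda$ or $z=1/\lambda$, chosen so that $|z|\le3/2$.

**Lemma 3.** *Let $p\ne0$ have size $(n,\tau)$. There are Las Vegas algorithms for the following.*

(i) *If $u$ has size $(n,\tau)$ and is coprime to $p$, the signs of $u$ at all real zeros of $p$ are found in time $O^*(n\tau)$.*

(ii) *Let $\lambda$ be a real zero of $p$. Let $g$ be a fraction of size $(s,\sigma)$, $s\le n$, with no pole at $\lambda$, and put $\Lambda=s\tau+n\sigma$. Then $|g(\lambda)|\le2^{O(\Lambda)}$. From $O(\Lambda+N)$ places of $z$, the exact sign of $g(\lambda)$, possibly zero, and its value within $2^{-N}$ are found in time $O^*(\Lambda+N)$.*

*Proof.* We may take $p$ squarefree, with zeros $\lambda_j$. Let $u$ of size $(s,\sigma)$ be coprime to $p$, and put

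$$\hat u_j=|u(\lambda_j)|/\max(1,|\lambda_j|)^s\le\|u\|_1.$$

The resultant is a nonzero integer, and the Mahler measure of $p$ is at most $\|p\|_1$. Hence $\prod\hat u_j\ge\|p\|_1^{-s}$, and so

$$\sum_j\max\big(0,\log(1/\hat u_j)\big)=O(s\tau+n\sigma). \tag{4.10}$$

When $z=1/\lambda_j$ we evaluate $z^su(1/z)$ instead of $u$. In either case the value has modulus at least $\hat u_j$, and the derivative is at most $2^{O(\sigma)}$ on $|z|\le2$.

For (i), evaluate with precision $B=\tau,2\tau,\dots$ at all zeros where the sign is still unknown, using Theorem 1 and Lemma 1. By (4.10) there are $O(\log n)$ rounds, and the precisions in each round add up to $O(n\tau)$.

For (ii), reduce $g$ to lowest terms and apply (4.10) to the minimal polynomial of $\lambda$. At $z$ the denominator has modulus at least $2^{-O(\Lambda)}$. The numerator either vanishes or obeys the same bound. Two evaluations by Lemma 1, with precision $O(\Lambda+N)$, finish the proof. □

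## 5. The Multipliers and the Hard Case

The following theorem needs no band structure.

**Theorem 2.** *Under Assumptions 1–3, let $\chi$ and $\varphi$ be given, with size $(O(n),O(n\ell))$. A Las Vegas algorithm does the following in time $O^*(n^2L+t)$.*

(i) *It finds all multipliers, each as an isolated zero of an integer polynomial, and decides for each whether $\mathbf x$ in (2.1) is unique.*

(ii) *It decides whether (1.1) is in the hard case and whether its solution is unique.*

(iii) *It computes $\lambda^*$ and $\omega$ within $2^{-t}$, and compares $\omega$ exactly with a given rational number of $O(nL)$ bits.*

*Proof.* Write $\varphi'-\alpha^2=U/V$ in lowest terms. By (G1), $U\ne0$. Let $\chi_0$ be the squarefree part of $\chi$ divided by its greatest common divisor with $UV$. All these polynomials have size $(O(n),O(n\ell))$.

By (G1), the multipliers with unique $\mathbf x$ are the real zeros of $U$. The other multipliers are the real zeros of $\chi_0$ at which $UV<0$. Theorem 1 and Lemma 3(i) give (i).

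Distinct zeros of $U\chi_0$ differ by at least $2^{-O(n^2\ell)}$ [12]. Refining the largest multiplier of each kind to this accuracy identifies $\lambda^*$, and with it settles uniqueness. Lemma 3(ii) decides whether $\chi(\lambda^*)=0$.

Finally, $\varphi$ has no pole at $\lambda^*$ because $\varphi'=f$ has none, and

$$\omega^2=\varphi(\lambda^*)-\lambda^*\alpha^2 .$$

So (iii) follows from Theorem 1(ii) and Lemma 3(ii). □

## 6. Solving the Problem with Band Matrices

Let $w$ be fixed, and suppose that the nonzero entries of each row of $\mathbf A$ and $\mathbf C$ lie in $w$ consecutive columns. Then $\mathbf H$ is block tridiagonal with blocks of order at most $w$.

We cannot afford to solve (2.1) with $n^2L$ places in each component. We use nested dissection [6] over the field $\mathbb Q(\lambda)$, and substitute $\lambda^*$ with a precision proportional to the length of each piece.

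Let $\mathbf H_j$ be the leading principal submatrix of order $j$. Let $\mathbf s(\lambda)$ be a vector, linear in $\lambda$, with integer coefficients of $O(\ell)$ bits. Put

$$\mathbf y(\lambda)=\mathbf H_j^{-1}\mathbf s,\qquad \mathbf G=\begin{pmatrix}\mathbf H_j&-\mathbf s\\-\mathbf s^T&0\end{pmatrix},\qquad\hat{\mathbf y}=\begin{pmatrix}\mathbf y\\1\end{pmatrix}.$$

Split the sequence of blocks at its middle block, and continue in the same way with the two remaining parts. At depth $i$ there are at most $2^i$ intervals $I$, each with $s=O(n2^{-i})$ indices. Let $\partial I$ consist of the blocks adjacent to $I$, at most two, and the last index of $\mathbf G$. Then

$$\mathbf y_I=-\mathbf G_{II}^{-1}\mathbf G_{I,\partial I}\,\hat{\mathbf y}_{\partial I}. \tag{6.1}$$

Let $\mathbf T_I$ consist of the rows of the matrix in (6.1) which belong to the middle block of $I$. Put $\mathbf E_I=\mathbf G_{\partial I,I}\mathbf G_{II}^{-1}\mathbf G_{I,\partial I}$.

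Block elimination gives $\mathbf T_I$, $\mathbf E_I$ and $\det\mathbf G_{II}$ from the same quantities for the two parts of $I$, by $O(1)$ operations in $\mathbb Q(\lambda)$. All entries are quotients of minors of order at most $s+1$. In lowest terms they have size $(O(s),O(s\ell))$. By (T1) an interval costs $\tilde O(s^2\ell)$, and the whole elimination costs $\tilde O(n^2\ell)$.

At the top we obtain $\chi_j=\det\mathbf H_j$ and $\mathbf s^T\mathbf H_j^{-1}\mathbf s$. For $j=n$ and $\mathbf s=\mathbf r$ this gives $\chi$ and $\varphi$.

**Lemma 4.** *Suppose that $\mathbf H_j(\lambda^*)\mathbf y=\mathbf s(\lambda^*)$ is consistent. Then neither $\mathbf y(\lambda)$ nor any $\mathbf T_I$ has a pole at $\lambda^*$.*

*Suppose further that $\theta$ is a real number with $|\theta|+\|\theta\mathbf y(\lambda^*)\|\le2^{O(n\ell)}$. From $O(n^2\ell+t)$ places of $\theta$, a Las Vegas algorithm computes $\theta\mathbf y(\lambda^*)$ within $2^{-t}$ in time $O^*(n^2L+nt)$.*

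*Proof.* By (G2), a constant congruence makes $\mathbf G_{II}(\lambda)$ diagonal with entries $a_i+(\lambda-\lambda^*)c_i$, where $a_i,c_i\ge0$ and $a_i+c_i>0$. Hence $\mathbf G_{II}^{-1}\mathbf u$ has no pole at $\lambda^*$ if $\mathbf u(\lambda)$ is linear and $\mathbf u(\lambda^*)$ is orthogonal to the null space of $\mathbf G_{II}(\lambda^*)$.

The matrix $\mathbf H_j(\lambda^*)$ is semidefinite. So a vector in that null space, extended by zeros, is a null vector of $\mathbf H_j(\lambda^*)$. By consistency it is also orthogonal to $\mathbf s(\lambda^*)$. Thus every column of $\mathbf G_{I,\partial I}$ is an admissible $\mathbf u$, and the first assertion follows.

The number $\lambda^*$ is a zero of a polynomial of size $(O(n),O(n\ell))$. For the entries of $\mathbf T_I$ at depth $i$, Lemma 3(ii) therefore applies with $\Lambda=O(n^2\ell2^{-i})$. With a large constant $c$ put

$$t_i=\lceil t+\log n+c\,n^2\ell\,2^{-i}\rceil .$$

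Compute $O(t_0)$ places of $\lambda^*$, or of its reciprocal, once and for all.

An interval at depth $i$ receives the entries of $\theta\hat{\mathbf y}_{\partial I}(\lambda^*)$ with error at most $2^{-t_i}$. It evaluates $\mathbf T_I(\lambda^*)$ with the same error and multiplies. The error on its middle block is at most

$$2^{-t_i}\,2^{O(n^2\ell2^{-i}+n\ell)}\le2^{-t_{i+1}-1},$$

because $2^i=O(n)$ and $c$ is large. It rounds all values to $t_{i+1}+2$ places and passes them to its two parts.

In the end every component has error at most $2^{-t}/n$. An interval at depth $i$ costs $O^*(t_i)$, and $\sum_i2^it_i=\tilde O(nt+n^2\ell)$. □

**Theorem 3.** *Let Assumptions 1–3 hold and let the bandwidth $w$ be fixed. A Las Vegas algorithm delivers all results of Theorem 2, and a vector $\tilde{\mathbf x}$ with*

$$\|\tilde{\mathbf x}-\mathbf x^*\|\le2^{-t}$$

*for an exact global solution $\mathbf x^*$ of (1.1), in time $O^*(n^2L+nt)$.*

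*Proof.* The elimination gives $\chi$ and $\varphi$, so Theorem 2 applies.

We first bound the solutions. By Cramer's rule, $\|\mathbf{Cx}-\mathbf d\|$ has a minimizer of norm at most $2^{O(n\ell)}$. Moving by at most $\alpha$ along a coordinate direction with $\mathbf{Ce}_i\ne\mathbf 0$ makes it feasible. Thus $\omega\le2^{O(n\ell)}$. The integer matrix $\mathbf H(1)$ is positive definite, so its least eigenvalue is at least $2^{-O(n\ell)}$. Every solution of (1.1) therefore has norm at most $2^{O(n\ell)}$.

By Lemma 4, $\bar{\mathbf x}=\mathbf x(\lambda^*)$ exists. It satisfies $\mathbf H(\lambda^*)\bar{\mathbf x}=\mathbf r(\lambda^*)$ and $\|\mathbf C\bar{\mathbf x}-\mathbf d\|^2=f(\lambda^*)$. If $f(\lambda^*)=\alpha^2$, it is the solution, and we compute it by Lemma 4 with $\theta=1$.

Otherwise $f(\lambda^*)<\alpha^2$ and $\chi(\lambda^*)=0$. Let $j$ be the least index with $\chi_j(\lambda^*)=0$, and put $\chi_0=1$ for the empty minor. By semidefiniteness all later leading minors vanish too. So $j$ is found by bisection, with $O(\log n)$ eliminations and sign tests.

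Let $-\mathbf s$ consist of the first $j-1$ entries of column $j$ of $\mathbf H$, and put

$$\mathbf v(\lambda)=\big((\mathbf H_{j-1}^{-1}\mathbf s)^T,1,0,\dots,0\big)^T,\qquad g=\chi_j/\chi_{j-1}.$$

Then $g=\mathbf v^T\mathbf H\mathbf v$ and $g'=\|\mathbf{Cv}\|^2$. Since $g(\lambda^*)=0$, the vector $\mathbf v^*=\mathbf v(\lambda^*)$ is a null vector of $\mathbf H(\lambda^*)$. By (G2), $g'(\lambda^*)>0$.

Multiply $\mathbf H(\lambda)\mathbf x(\lambda)=\mathbf r(\lambda)$ by $\mathbf v^{*T}$, which annihilates $\mathbf H(\lambda^*)$ and $\mathbf r(\lambda^*)$. Dividing by $\lambda-\lambda^*$ gives $(\mathbf{Cv}^*)^T(\mathbf{Cx}(\lambda)-\mathbf d)=0$. Consequently both vectors

$$\bar{\mathbf x}\pm\theta\mathbf v^*,\qquad\theta^2=\frac{\alpha^2-f(\lambda^*)}{g'(\lambda^*)},$$

satisfy (2.1) at $\lambda^*$, and so solve (1.1).

It follows that $\bar{\mathbf x}$, $\theta\mathbf v^*$ and its $j$-th entry $\theta$ are bounded by $2^{O(n\ell)}$. Lemma 3(ii) and a square root give the required places of $\theta$. Two applications of Lemma 4 then give $\bar{\mathbf x}$ and $\theta\mathbf v^*$. □

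## 7. Two Special Cases with Full Matrices

Gander singles out the relaxed problem $\mathbf C=\mathbf I$, $\mathbf d=\mathbf 0$, and the minimum norm problem $\mathbf A=\mathbf I$, $\mathbf b=\mathbf 0$. In these cases two characteristic polynomials suffice. Kaltofen and Villard [10] compute the characteristic polynomial of an integer matrix of order $n$ with $\ell$-bit entries in $(n^{2.697263}\ell)^{1+o(1)}$ bit operations, by a Monte Carlo algorithm.

**Corollary.** *Under Assumptions 1–3, in either special case and without band structure, a Monte Carlo algorithm delivers the results of Theorem 2 in time $O(n^{2.698}L^{1+\varepsilon}+t^{1+\varepsilon})$.*

*Proof.* In the first case let $\mathbf u=\mathbf A^T\mathbf b$ and $\chi^+=\det(\mathbf A^T\mathbf A+\mathbf{uu}^T+\lambda\mathbf I)$. The formula for the determinant of a rank one update gives

$$\varphi=\|\mathbf b\|^2+1-\chi^+/\chi.$$

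In the second case let $\mathbf u=\mathbf C^T\mathbf d$ and $\chi^+=\det(\mathbf I+\lambda(\mathbf C^T\mathbf C+\mathbf{uu}^T))$. Then

$$\varphi=\lambda(\|\mathbf d\|^2+1-\chi^+/\chi).$$

Up to signs and reversal, $\chi$ and $\chi^+$ are characteristic polynomials of integer matrices. Fast matrix multiplication forms these matrices within the stated time. □

## 8. Example

We show that about $n^2L$ places can really be involved. Eigenvalue gaps of comparable order were constructed for nonsymmetric integer matrices in [1].

Let $n=3m$ with $m\ge7$. Define the tridiagonal matrix $\mathbf A$ by $\mathbf y=\mathbf{Ax}$, where

$$y_i=\begin{cases}x_i-2^Lx_{i+1},&i<m,\\ x_i,&i=m,m+2,\dots,n,\\ x_i-x_{i-1}-x_{i+1},&i=m+1,m+3,\dots,n-1.\end{cases}$$

Take $\mathbf b=\mathbf e_n$, $\mathbf C=\mathbf I$, $\mathbf d=\mathbf 0$ and $\alpha=4$. Let $\mu$ be the least eigenvalue of $\mathbf A^T\mathbf A$, and put $\Delta=2^{-Ln^2/9}$.

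**Theorem 4.** *This problem has a unique solution $\mathbf x^*$, and $0<\lambda^*+\mu\le\mu\Delta$. There is a feasible $\mathbf x'$ with*

$$\|\mathbf x'-\mathbf x^*\|>5,\qquad\|\mathbf{Ax}'-\mathbf b\|^2\le(1+\Delta)\,\omega^2 .$$

*It is the exact solution for a right hand side $\mathbf b'$ with $\|\mathbf b'-\mathbf b\|\le\Delta$.*

*Proof.* In the three ranges of $i$ the inverse map is

$$x_i=\sum_{j=i}^m2^{L(j-i)}y_j,\qquad x_i=y_i,\qquad x_i=y_{i-1}+y_i+y_{i+1}.$$

The matrix $\mathbf W=(\mathbf A^T\mathbf A)^{-1}$ is the Gram matrix of the rows of $\mathbf A^{-1}$. It is nonnegative, and all $W_{i,i+1}$ are positive. By the Perron–Frobenius theorem, $\mu$ is simple and has a positive unit eigenvector $\mathbf v$. Also $\mu\le1/W_{11}\le2^{-2L(m-1)}$.

For $i\ge m+2$, row $i$ of $\mathbf W$ has sum at most $7$ and vanishes outside $|j-i|\le2$. From $\mathbf v=\mu\mathbf{Wv}$ we get $v_i\le7\mu\max_{j\ge i-2}v_j$ for these $i$. After $m$ steps,

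$$0<v_n\le(7\mu)^m\le\mu\Delta/4. \tag{8.1}$$

The last inequality uses $2(m-1)^2-m^2\ge3m+2$.

Since $\mathbf A^T\mathbf b=\mathbf e_n$ and $v_n\ne0$, the system in (2.1) is inconsistent at $-\mu$. Hence $\lambda^*>-\mu$, and $\mathbf x^*$ is unique.

On the hyperplane $x_1=0$, the recursion $x_{i+1}=2^{-L}(x_i-y_i)$ gives $\sum_{i\le m}x_i^2\le\|\mathbf y\|^2$. The other components contribute at most $9\|\mathbf y\|^2$. So every other eigenvalue $\mu_i$ of $\mathbf A^T\mathbf A$ is at least $1/10\ge2\mu$, and $\mu_i+\lambda^*\ge\mu_i/2$.

Now $\mathbf{We}_n=\mathbf A^{-1}\mathbf b=\mathbf e_{n-1}+\mathbf e_n$. The part of $\mathbf x^*$ orthogonal to $\mathbf v$ therefore has norm at most $2\sqrt2$, and

$$\sqrt8\le\mathbf v^T\mathbf x^*=\frac{v_n}{\mu+\lambda^*}\le4.$$

With (8.1) this bounds $\lambda^*+\mu$.

The reflected point $\mathbf x'=\mathbf x^*-2(\mathbf v^T\mathbf x^*)\mathbf v$ is feasible, and its distance from $\mathbf x^*$ is at least $2\sqrt8$. Its squared residual exceeds $\omega^2$ by $4v_n\mathbf v^T\mathbf x^*\le4\mu\Delta$, while $\omega^2\ge\mu(4-\sqrt2)^2>4\mu$.

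Finally let $\mathbf b'=\mathbf b-2(v_n/\mu)\mathbf{Av}$. Then $\mathbf A^T\mathbf b'$ is the reflection of $\mathbf A^T\mathbf b$, so the solution for $\mathbf b'$ is $\mathbf x'$. By (8.1), $\|\mathbf b'-\mathbf b\|=2v_n/\sqrt\mu\le\Delta$. □

## 9. Final Remarks

The constraint $\|\mathbf{Cx}-\mathbf d\|\le\alpha$ is covered by the same bound as in Theorem 3. If $\lambda^*>0$, the solution is unchanged. Otherwise $\mathbf x(0)$ is a solution [4, Sect. 7], and the proof of Lemma 4 applies with $0$ in place of $\lambda^*$.

Theorem 4 limits what a small backward error or a nearly minimal residual can guarantee. It is not a lower bound on running time, and we do not know whether the hard case can be decided for band matrices in substantially fewer than $n^2L$ operations. For full matrices the Corollary does not deliver the vector $\mathbf x^*$.

All bounds are asymptotic. Because of (T2) the constants are large, and we make no claim about practical speed.
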